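# A MOMENT PROOF OF UNIQUENESS FOR REGION OF INTEREST TOMOGRAPHY OF PIECEWISE CONSTANT FUNCTIONS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We give a short proof of a theorem of Klann, Quinto and Ramlau: among compactly supported integrable functions on the plane that are piecewise constant in a nonempty open set, each is determined by its integrals over the lines meeting that set. After one convolution, we show by induction that all negative moments of a null function along these lines vanish. The induction step is a differentiation under the integral sign followed by a rescaling. The Weierstrass approximation theorem in one variable finishes the proof. No inversion formula, backprojection or analytic continuation is used.

## 1. INTRODUCTION

This article concerns uniqueness in *region of interest (ROI) tomography*, also called the *interior problem*. An open set $\Omega\subset\mathbb R^2$ is fixed, and one measures the integrals of a function $f$ over only those lines that meet $\Omega$. In other words, the *Radon transform*

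$$Rf(\omega,s)=\int_{\mathbb R}f(s\omega+t\omega^\perp)\,dt,\qquad(\omega,s)\in S^1\times\mathbb R,\tag{1.1}$$

is known when the line $\{x: x\cdot\omega=s\}$ meets $\Omega$. Here $\omega^\perp$ is a unit vector perpendicular to $\omega$. For $f\in L^1(\mathbb R^2)$, the integral exists for every $\omega$ and almost every $s$. We identify functions that agree almost everywhere.

Without prior information, such data need not determine $f$, even inside $\Omega$ [13, VI.4]; see [7] for a sharp result on convex regions. The prior information considered here is that $f$ is *piecewise constant (PC) in* $\Omega$, meaning that

$$f=\sum_{n=1}^N a_n\chi_{\Omega_n}\quad\text{in }\Omega\tag{1.2}$$

for finitely many constants $a_n$ and compact sets $\Omega_n$. Klann, Quinto and Ramlau [12, Theorem 2.2] showed that ROI data then determine a compactly supported integrable $f$ in the whole plane. The convergence of their wavelet reconstruction method rests on this theorem.

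Our goal is a simpler proof of it. A convolution reduces the problem to a smooth, compactly supported function $g$ that vanishes on a disk and has zero integral over every line meeting the disk. For $x$ in the disk and $v\ne0$, the moments $M_n(x,v)=\int g(x+tv)\,t^{-n}\,dt$ satisfy

$$\nabla_vM_{n+1}=\nabla_xM_n .$$

If $M_n$ vanishes, then $M_{n+1}$ does not depend on $v$, and its behavior under scaling of $v$ forces it to vanish too. The data say that $M_0=0$. Hence all the moments are zero, and so is $g$.

We briefly review the earlier proofs, which follow three main routes. The first uses rotational symmetry and integral equations of Abel type. It is taken in [12], and in alternative proofs in [1, 9]. The second converts the data to Hilbert transforms along lines by the Gelfand–Graev formula [6, 14] and then continues analytically; see [5] for functions known on a subregion, and [11, 17, 18] for related results on constant and polynomial functions. The third, due to Ilmavirta and Mönkkönen [9, 10], uses unique continuation for the normal operator $R^*R$. This operator is a Riesz potential, and the underlying argument goes back to M. Riesz [15]. The shortest version we know is that of Agrawal and Singhal [1].

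Closest to our method is Strichartz's proof of the support theorem [16], which is an induction on *positive* moments along lines; see also [2, 4]. The reduction to smooth functions is in [12], and removing the constant by differentiation is an idea used in [10]. Our contribution is to run the induction through *negative* moments and to close each step by homogeneity. We are not aware of an earlier proof of the theorem along these lines.

Section 2 contains the proof, a corollary, and a comparison with the earlier arguments. Section 3 concludes.

## 2. UNIQUENESS FOR THE INTERIOR PROBLEM

We write $D(r)=\{x\in\mathbb R^2:|x|<r\}$ and $\partial_1=\partial/\partial x_1$. We begin with an example showing that uniqueness can fail if an arc of directions is missing, however short. The proof does not depend on the example.

**Example 2.1.** Let $0<\delta<\pi/2$ and $L=1+4\cot\delta$. The PC function

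$$f=\chi_{[-L,L]\times[1,2]}-\chi_{[-L,L]\times[2,3]}$$

vanishes in $D(1)$. A line that meets $D(1)$ and makes an angle of at least $\delta$ with the $x_1$-axis crosses the strip $1\le x_2\le3$ within $|x_1|\le L$. It therefore cuts the two rectangles in segments of equal length, and the integral of $f$ over it is zero.

With all directions available, there is no such function.

**Theorem 2.2** (Klann, Quinto and Ramlau). *Let $\Omega\subset\mathbb R^2$ be a nonempty open set, and let $f_1,f_2\in L^1(\mathbb R^2)$ be compactly supported and PC in $\Omega$. If $Rf_1=Rf_2$ for almost every line meeting $\Omega$, then $f_1=f_2$ on $\mathbb R^2$.*

Outside $\Omega$, nothing is assumed beyond integrability and compact support. In [12], $\Omega$ is bounded and the sets in (1.2) have piecewise smooth boundaries and nonempty interiors. We do not need these conditions.

*Proof of Theorem 2.2.* The difference $f=f_1-f_2$ has the form (1.2). The boundaries of the finitely many compact sets $\Omega_n$ are closed and nowhere dense, so some disk in $\Omega$ misses all of them. After a translation, $f$ equals a constant $c$ on $D(2\varepsilon)\subset\Omega$ for some $\varepsilon>0$.

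Let $\varphi\in C_c^\infty(D(\varepsilon))$ and put

$$g=\partial_1(f*\varphi)=f*\partial_1\varphi.\tag{2.1}$$

On $D(\varepsilon)$ we have $g=c\int\partial_1\varphi=0$. By Fubini's theorem,

$$Rg(\omega,s)=\int_{D(\varepsilon)}Rf(\omega,s-y\cdot\omega)\,\partial_1\varphi(y)\,dy .$$

For $|s|<\varepsilon$ this is zero for almost every $\omega$, and hence for every $\omega$ because $Rg$ is continuous. Thus $g$ satisfies the following hypothesis.

**Hypothesis 2.3.** *The function $g\in C_c^\infty(\mathbb R^2)$ vanishes on $D(\varepsilon)$, and its integral over every line meeting $D(\varepsilon)$ is zero.*

**Lemma 2.4.** *If $g$ satisfies Hypothesis 2.3, then $g=0$.*

*Proof of Lemma 2.4.* For $x\in D(\varepsilon)$, $v\in\mathbb R^2\setminus\{0\}$ and $n=0,1,2,\dots$, define

$$M_n(x,v)=\int_{\mathbb R}g(x+tv)\,t^{-n}\,dt.\tag{2.2}$$

The integrand vanishes for small $|t|$ and for large $|t|$, locally uniformly in $(x,v)$. We may therefore differentiate under the integral sign:

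$$\nabla_vM_{n+1}(x,v)=\int_{\mathbb R}(\nabla g)(x+tv)\,t^{-n}\,dt=\nabla_xM_n(x,v).\tag{2.3}$$

By hypothesis, $M_0\equiv0$. Suppose that $M_n\equiv0$. Since $\mathbb R^2\setminus\{0\}$ is connected, (2.3) shows that $M_{n+1}$ does not depend on $v$. This and the substitution $t\mapsto-t/2$ give

$$M_{n+1}(x,v)=M_{n+1}(x,-2v)=-(-2)^n\,M_{n+1}(x,v).\tag{2.4}$$

As $-(-2)^n\ne1$, we get $M_{n+1}\equiv0$. By induction, every $M_n$ vanishes.

Now take $x=0$ and fix $v\ne0$. The function $h(t)=g(tv)$ is supported in a compact set $K\subset\mathbb R\setminus\{0\}$, and $\int h(t)P(1/t)\,dt=0$ for every polynomial $P$. By the Weierstrass theorem in the variable $1/t$, the functions $P(1/t)$ approximate $\overline h$ uniformly on $K$. Hence $\int|h|^2\,dt=0$, and $g(v)=h(1)=0$. $\square$

By the lemma and (2.1), $f*\varphi$ is constant on horizontal lines. It has compact support, so it is zero. Letting $\varphi$ run through an approximate identity gives $f=0$. $\square$

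The same proof yields the two extensions discussed in [12, Corollary 2.5 and Remark 2.6].

**Corollary 2.5.** *Let $\Omega'\subset\mathbb R^2$ be a nonempty open set, and let $f\in L^1(\mathbb R^2)$ have compact support. If $f$ equals a polynomial $p$ on $\Omega'$ and $Rf=0$ for almost every line meeting $\Omega'$, then $f=0$.*

Taking $p=0$, we see that a compactly supported integrable function is determined by its restriction to $\Omega'$ together with its integrals over the lines meeting $\Omega'$. For general $p$, we see that Theorem 2.2 remains true if the $a_n$ in (1.2) are polynomials.

*Proof of Corollary 2.5.* Translate so that $D(2\varepsilon)\subset\Omega'$, and choose $m\ge1$ with $\partial_1^mp=0$. Replace $\partial_1$ by $\partial_1^m$ in (2.1). Then $g=(\partial_1^mp)*\varphi=0$ on $D(\varepsilon)$, and Hypothesis 2.3 follows as before. By Lemma 2.4, $f*\varphi$ is a polynomial on each horizontal line. It has compact support, so it is zero, and again $f=0$. $\square$

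*Remark 2.6.* We compare the work needed here with that needed on the three earlier routes.

The proof in [12], after smoothing, averages over rotations and applies Cormack's inversion formula for radial functions. Repeated differentiation, a density argument and the injectivity of $R$ then show that the circular means vanish. Finally, the center is moved and an argument of Helgason [8] is invoked, which requires the divergence theorem, a second induction and a second density argument.

The proof in [1, Theorem 2.5], which streamlines [9], starts from a smooth function vanishing on an open set. It thus takes the place of Lemma 2.4 only. In the plane, it first identifies $R^*R$ with a multiple of convolution by $|x|^{-1}$. It then shows that each function $p(x/|x|^2)\,|x|^{-1}$, with $p$ a polynomial, is a linear combination of derivatives of that kernel. This takes iterated Laplacians followed by an induction on monomials. The Kelvin transform and polynomial approximation in two variables complete the proof. The recent elementary proof of unique continuation for the fractional Laplacian in [3] needs a similar computation with its kernel.

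The Hilbert transform route needs the differentiated backprojection formula and, separately, an analytic continuation argument for a Hilbert transform known on an interval.

In Lemma 2.4, these steps are replaced by the identities (2.3) and (2.4) and one approximation in one variable. The longer arguments do give more in other respects. Those of [1, 9] need only that $R^*Rg$ vanish to infinite order at one point of the disk, and the Hilbert transform route leads to reconstruction methods and stability estimates inside the ROI [5, 11].

*Remark 2.7.* For nonnegative powers of $t$, identity (2.3) is a form of the known moment recursion behind [2, 4, 16]. There one raises the power of $t$, and the constant of integration is found by moving the line away from the support. ROI data need not include any line that misses the support. Lowering the power instead puts the derivative of the unknown moment on $v$, and (2.4) then determines the constant.

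For $|v|=1$, the moment $M_1(x,v)$ is a constant multiple of the Hilbert transform of $g$ in the direction $v$. So the first induction step reproves the special case of the Gelfand–Graev formula [6, 14] in which the data vanish. It is also the only step that needs $v$ to turn through a half circle, since for $n\ge1$ one could use $2v$ in place of $-2v$. The half turn is what is unavailable in Example 2.1.

## 3. CONCLUSIONS

We proved the uniqueness theorem of [12], for compactly supported integrable functions that are piecewise constant in the region of interest, by one convolution and one induction on negative moments. The same argument covers such functions when they are instead piecewise polynomial in the region or known on an open part of it. It concerns exact, continuous data and gives no stability estimate.
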